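# A Sharp Computational Threshold for Cardinality-Constrained Least Squares with Ultrahigh-Dimensional Gaussian Data, under Exponential Hardness of LWE

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\|Ax-b\|_2$ over vectors with at most $K$ nonzero entries, where the $m\times n$ matrix $A$ and the vector $b$ have independent standard normal entries. With $\rho=K/m$, we assume that $\rho\ln m\to0$ and $\rho^{-2}\ln m\ll\ln n\ll\rho^2m$, so that $n$ is superpolynomial in $m$. In this range, the successive convex approximation method of Zheng, Sun, Li and Sun, started at the origin with a small enough parameter, comes within a factor $n^{(1/2+o(1))\rho^2}$ of the optimal residual with high probability. Our main result is that the constant $1/2$ is the computational threshold. If learning with errors (LWE) with polynomial modulus is exponentially hard, then for every $\eta>0$, any algorithm that attains the factor $n^{(1/2-\eta)\rho^2}$ with constant probability needs time $n^{\Omega(K/\ln m)}$. The assumption follows from exponential quantum hardness of worst-case lattice problems. Under polynomial hardness of LWE, the same construction gives hard instances with Gaussian $A$, an identifiable planted solution, $K$ proportional to $m$, and $n$ a large fixed power of $m$.

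*Key words:* Cardinality constraint; successive convex approximation; average-case complexity; learning with errors; sparse approximation

---

## 1. Introduction

Local methods for cardinality-constrained quadratic programs are commonly tested on the problem

$$
(CS)\qquad \min\ \operatorname{res}(x):=\frac{\|Ax-b\|_2}{\sqrt m}\quad\text{s.t. }\operatorname{card}(x)\le K,
$$

where $A\in\Re^{m\times n}$ and $b\in\Re^m$ have independent standard normal entries. Following Lu and Zhang (2012), Zheng et al. (2012) used this model to compare their successive convex approximation (SCA) method with the $\ell_1$-norm approximation and with penalty decomposition. Such experiments rank the available methods. They do not tell us how far the winner is from the global optimum, or whether another efficient method could get closer.

Worst-case complexity does not settle these questions. Cardinality-constrained least squares is NP-hard (Natarajan (1995)) and remains conditionally hard with relaxed sparsity (Lin et al. (2026)), but the hard instances are specially constructed.

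For random data, Nakanishi-Ohno et al. (2016) evaluated the optimal value of $(CS)$ by the nonrigorous replica method. They observed that orthogonal matching pursuit beats the $\ell_1$ approach but stays above the optimum, and noted the room for better algorithms. Counting bounds on the optimal value appear in Akçakaya and Tarokh (2008). Venkataramanan et al. (2014) analyzed a greedy encoder for Gaussian dictionaries. Evidence of hardness for random optimization problems usually comes from overlap gap properties (Gamarnik and Zadik (2022); Huang and Sellke (2025); Huang et al. (2026)). This approach can give sharp thresholds, but only for restricted classes such as stable or low-degree algorithms.

Lower bounds against all algorithms require a reduction. Kelner et al. (2024) and Buhai et al. (2024) treated correlated Gaussian designs under conjectures about sparse principal components. Brakerski et al. (2021) derived average-case hardness of $k$-SUM from lattice problems. Vafa and Vaikuntanathan (2025) did so for number partitioning and the symmetric perceptron. In these two works the coefficients of a solution are integers, whereas in $(CS)$ they are arbitrary reals. The closest work is Gupte et al. (2024), who obtained lattice-based hardness of sparse regression for ill-conditioned designs, and for essentially isotropic Gaussian designs in a regime with many solutions. To our knowledge, no earlier reduction matches the performance of an algorithm for $(CS)$.

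In this paper we give such a reduction. Put $\rho=K/m$ and $L=\ln n$, and suppose that, as $m\to\infty$,

$$
\rho\ln m\to0,\qquad \frac{\rho^2L}{\ln m}\to\infty,\qquad \frac{L}{\rho^2m}\to0. \tag{1}
$$

We prove the following under (1).

- The optimal residual is $n^{-\rho-\rho^2+o(\rho^2)}$ with high probability (Theorem 1).
- The basic SCA method, started at the origin with a small enough parameter, reaches $n^{-\rho-\rho^2/2+o(\rho^2)}$ with high probability (Theorem 2).
- If LWE is exponentially hard, then reaching $n^{-\rho-(1/2+\eta)\rho^2}$ with constant probability takes time $n^{\Omega(K/\ln m)}$, for every fixed $\eta>0$ (Theorem 3).

Theorem 3 is the main contribution. The first two statements use standard tools and show that it is sharp. Enumeration takes time $n^{O(K)}$, so the time bound is also tight up to a factor $O(\ln m)$ in the exponent.

**Example 1** Condition (1) holds for $K=\lfloor m^{0.9}\rfloor$ and $n=\lfloor e^{\sqrt m}\rfloor$. The threshold ratio is then $\exp((\frac12+o(1))m^{0.3})$. It also holds for $K=\lfloor m/\ln^2m\rfloor$ and $n=\lfloor\exp(\ln^6m)\rfloor$, where the ratio is $\exp((\frac12+o(1))\ln^2m)$.

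The proof has two ideas. First, any solution that beats SCA has, for some $v$, a number $k$ of coefficients above $e^{-v}$ with $k\ln n>mv$. Naming these $k$ columns thus takes more information than the digits of $b$ above that scale can hold. Second, LWE lets us replace the lower digits of the scaled columns by pseudorandom digits whose sums carry little information. The $k$ columns then cannot be identified, although the assumed algorithm would identify them. The second idea adapts the lossiness arguments of Goldwasser et al. (2010) and Micciancio and Peikert (2013). The packing of many residues into one number follows the $k$-SUM and number partitioning reductions cited above.

Section 2 determines the optimal value and the sizes of the coefficients of good solutions. Section 3 analyzes the SCA method. Section 4 contains the reduction, and Section 5 discusses the limits of the results.

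## 2. Optimal Value and Coefficients of Good Solutions

We write $a_i$ for the columns of $A$ and $\|\cdot\|$ for the Euclidean norm. "With high probability" (whp) means with probability tending to one. Condition (1) is in force except in Sections 4.2 and 4.4. It implies that $L=o(m)$, that $K\ge m^{3/4}$ for large $m$, that $m\ln m=o(\rho KL)$, and that every fixed power of $m$ is $n^{o(\rho^2)}$. Since $L=o(m)$, whp

$$
\|b\|^2\le2m,\qquad \|a_i\|\le2\sqrt m\quad(i=1,\dots,n). \tag{2}
$$

Bounding the density by its maximum gives, for $g\sim N(0,s^2I_m)$,

$$
\Pr\{\|g\|\le\varepsilon\sqrt m\}\le(\sqrt e\,\varepsilon/s)^m. \tag{3}
$$

Let $f_s$ denote the density of $N(0,s^2I_m)$. Fix disjoint groups $G_1,\dots,G_K$ of $N=\lfloor n/K\rfloor$ column indices each. A *transversal* is a tuple $I=(i_1,\dots,i_K)\in G_1\times\dots\times G_K$. For $c\in\Re^K$, let $x(I,c)$ be the vector with entry $c_j$ in position $i_j$ and zeros elsewhere.

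Given $W>0$, define the *depth* of a coefficient and the *height* of a coefficient vector by

$$
u(c_j)=\min\{W,\max\{0,\ln(1/|c_j|)\}\},\qquad h(c)=\max\{0,\ln\|c\|_\infty\},
$$

with $u(0)=W$. The next lemma limits the total depth of an accurate solution.

**Lemma 1** *Let $\rho L\le W\le2\rho L$ and $\sigma=e^{-W}$. Whp the following holds for every set $S$ of $K$ indices and every $x$ supported in $S$ with $\operatorname{res}(x)\le\sigma$. Round the entries of $x$ toward zero to multiples of $\sigma/K$, and let $c\in\Re^K$ list the rounded entries on $S$. Then the rounded vector has residual at most $3\sigma$, and*

$$
(m-K)h(c)+\sum_{j=1}^Ku(c_j)\le KL-(m-K)W+2m\ln m. \tag{4}
$$

**Proof.** Rounding changes $x$ by at most $\sigma$ in the $\ell_1$-norm, so the residual bound follows from (2).

We classify rounded vectors by $H=\lfloor h(c)\rfloor$ and $U_j=\lfloor u(c_j)\rfloor$. Within a class, $|c_j|\le e^{H+1-U_j}$, so $c_j$ takes at most $7Ke^{H+W-U_j}$ values. For a fixed vector $x$ in the class, the entries of $Ax-b$ are independent normals of variance $1+\|x\|^2\ge e^{2H}$. By (3), its residual is at most $3\sigma$ with probability at most $(5\sigma e^{-H})^m$. The expected number of such vectors in the class is therefore at most

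$$
(7K)^K5^m\exp\Big(KL-(m-K)W-(m-K)H-\sum_jU_j\Big).
$$

If (4) fails, the exponential is at most $e^mm^{-2m}$. There are at most $m^K$ choices of $(U_j)$, and the sum over $H$ is geometric. The expected number of violations is thus at most $2(7Km)^K(5e)^mm^{-2m}$, which tends to zero. □

**Theorem 1** *Assume (1). For every fixed $\eta>0$, the optimal value of $(CS)$ lies whp between $n^{-\rho-(1+\eta)\rho^2}$ and $n^{-\rho-(1-\eta)\rho^2}$.*

**Proof.** For $W=(\rho+(1+\eta)\rho^2)L$, the right side of (4) is $(-\eta+o(1))\rho KL<0$. The left side is nonnegative, which proves the lower bound.

For the upper bound we use a second moment conditioned on $b$, as in Reeves et al. (2019). Fix $b$ with $\|b\|^2\le2m$. Put $\sigma=n^{-\rho-(1-\eta/2)\rho^2}$ and $s^2=1+\sigma^2$. Let $x=x(I,z/\|z\|)$, where $I$ is a uniform transversal and $z$ is uniform on $[1,2]^K$. The nonzero entries of $x$ lie in $[1/(2\sqrt K),2/\sqrt K]$. Define

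$$
Z=\mathbb E_x\,f_\sigma(b-Ax)/f_s(b).
$$

Then $\mathbb E_AZ=1$. Let $x'$ be an independent copy of $x$, and put $\omega=x^Tx'/s^2\in[0,1)$. The formula for the bivariate normal density gives

$$
\mathbb E_AZ^2=\mathbb E\,(1-\omega^2)^{-m/2}\exp\Big(\frac{\omega\|b\|^2}{s^2(1+\omega)}\Big)\le\mathbb E\,(1-\omega^2)^{-m/2}e^{2m\omega}.
$$

The two transversals share exactly $j$ indices with probability at most $(K/N)^j$. The case $j=0$ contributes at most one. There are three other cases.

(i) If $1\le j\le K/8$, then $\omega\le4j/K\le1/2$, and the integrand is at most $e^{3m\omega}\le e^{12j/\rho}$. Since $1/\rho+\ln K=o(L)$, these terms sum to $o(1)$.

(ii) If $K/8<j<K$, then $1-\omega\ge1/(4K)$. These terms sum to at most $m^{O(m)}(K/N)^{K/8}=o(1)$.

(iii) The case $j=K$ has probability $N^{-K}$. Here $1-\omega^2\ge\max\{\sigma,\|x-x'\|\}^2/4$. If $\|x-x'\|\le\delta$, then $|z_i'/z_1'-z_i/z_1|\le6\sqrt K\delta$ for all $i\ge2$, an event of probability at most $(24\sqrt K\delta)^{K-1}$. Summing over $\delta=2^l\sigma$, $l\ge1$, bounds the contribution by

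$$
N^{-K}m^{O(m)}\sigma^{-(m-K+1)}=\exp\big(-(\eta/2+o(1))\rho KL\big)=o(1).
$$

Hence $\mathbb E_AZ^2\le1+o(1)$, and $Z\ge1/2$ whp. Some $x$ then satisfies $f_\sigma(b-Ax)\ge f_s(b)/2$. Taking logarithms gives $\operatorname{res}(x)=O(\sigma\sqrt{\ln(1/\sigma)})=\sigma n^{o(\rho^2)}$. □

## 3. Performance of the Successive Convex Approximation Method

Zheng et al. (2012) relax the cardinality constraint to $x\in F_t$, where

$$
F_t=\Big\{x:\ \sum_i\min\{1,|x_i|/t\}\le K\Big\},
$$

and linearize the concave part of this constraint at each iterate. For $(CS)$, their basic method and rounding step read as follows.

**Algorithm 1** (Basic SCA Method for $(CS)$)

*Step 0.* Choose $t>0$. Set $x^0=0$ and $l=0$.

*Step 1.* Let $\xi_i$ equal $\operatorname{sign}(x_i^l)$, $\frac12\operatorname{sign}(x_i^l)$ or $0$ according as $|x_i^l|$ is greater than, equal to or less than $t$. Let $x^{l+1}$ solve

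$$
\min\ \|Ax-b\|^2\quad\text{s.t. }\sum_i(|x_i|-\xi_ix_i)\le(K-\|\xi\|_1)t. \tag{5}
$$

*Step 2.* Set $l:=l+1$. If $l<5K$, go to Step 1.

*Step 3.* Return the least squares solution on the positions of the $K$ largest entries of $x^l$ in absolute value.

The feasible set of (5) lies in $F_t$ and contains $x^l$, so the residual never increases. We first show that, for small $t$, the early iterations behave like the active set method of Lawson and Hanson (1974).

For $\xi\in\{0,\pm1\}^n$, let $C(\xi)=\{z:|z_i|=\xi_iz_i\text{ for all }i\}$.

**Lemma 2** *Almost surely there is $t_0>0$ such that the following holds for all $t<t_0$ and all $\xi\in\{0,\pm1\}^n$ with $\|\xi\|_1\le K-3$. Let $z$ minimize $\|Az-b\|$ over $C(\xi)$, and put $S=\operatorname{supp}z$ and $r=b-Az$. Then every solution $x$ of (5) has support $S\cup\{i\}$, where $i\notin S$ does not depend on $t$ and*

$$
|a_i^Tr|\ge\max\{|a_j^Tr|:\xi_j=0\}.
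$$

*All nonzero entries of $x$ exceed $t$ in absolute value. Their signs agree with $z$ on $S$ and with $a_i^Tr$ at $i$.*

**Proof.** The vector $r$ is the least squares residual of $b$ on the columns in $S$. For a fixed set $S$, given $b$ and these columns, the numbers $a_j^Tr$ with $j\notin S$ are independent nondegenerate normals. So almost surely, for all $S$, they are nonzero and no two have ratio $\pm1$ or $\pm2$.

For $s=\pm1$, put $p(j,s)=1-s\xi_j$. When $p(j,s)>0$, call $s\,a_j^Tr/p(j,s)$ the score of $(j,s)$. The largest score is positive and is attained by a single pair $(i,s^*)$, with $i\notin S$. This pair satisfies the displayed inequality.

As $t\to0$, the distance from $x$ to $C(\xi)$ is $O(t)$, while $\|Ax-b\|\le\|r\|$. The columns in $\operatorname{supp}\xi$ are linearly independent, so $x\to z$. The KKT conditions give $\mu\ge0$ such that

$$
s\,a_j^T(b-Ax)\le\mu\,p(j,s)\quad\text{for all }(j,s),\qquad\text{with equality if }sx_j>0.
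$$

For small $t$ we have $\mu>0$, so the constraint in (5) is active. Among pairs with $p>0$, only $(i,s^*)$ can give equality. For $j\in\operatorname{supp}\xi\setminus S$, optimality of $z$ gives $\xi_ja_j^Tr<0$, so $(j,\xi_j)$ cannot give equality either. Hence the support of $x$ is $S\cup\{i\}$, and

$$
s^*x_i=(K-\|\xi\|_1)t/p(i,s^*)\ge3t/2.
$$

The entries on $S$ tend to those of $z$. There are finitely many $\xi$, so one $t_0$ serves for all of them. □

**Theorem 2** *Assume (1). Whp, for all sufficiently small $t$ (depending on the instance), Algorithm 1 returns a feasible point of $(CS)$ with residual at most $n^{-\rho-\rho^2/2+o(\rho^2)}$.*

**Proof.** We use two properties of $A$, each of which holds whp. Put $\theta^2=2L-7\ln m$.

(a) *For every $r$, at least $m$ columns satisfy $|a_i^Tr|\ge\theta\|r\|$.* For a fixed unit vector $r$, the number of columns with $|a_i^Tr|^2\ge2L-6\ln m$ is binomial with mean at least $m^2$. It is below $m$ with probability at most $e^{-m^2/8}$. Take a union bound over an $m^{-2}$-net of the sphere with at most $(3m^2)^m$ points, and use (2).

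(b) *For every ordered tuple of $K-3$ distinct columns, let $d_p$ be the squared distance from the $p$-th column to the span of its predecessors. Then $\sum_p1/d_p\ge\rho+\rho^2/2-o(\rho^2)$.* For a fixed tuple, $\sum_pd_p$ is chi-square with $D=\sum_p(m-p+1)$ degrees of freedom. It exceeds $D+2\sqrt{Dy}+2y$ with probability at most $e^{-y}$ (Laurent and Massart (2000)). With $y=2KL$, a union bound shows that the mean of the $d_p$ is at most

$$
m-K/2+O(\sqrt{mL})=m(1-\rho/2+o(\rho))
$$

for all tuples. The inequality between the arithmetic and harmonic means gives (b).

Now let $t<\min\{t_0,1/n\}$. Denote the objects of Lemma 2 at iteration $l$ by $z_l,S_l,r_l,i_l$. Then $S_0=\emptyset$ and $S_{l+1}\subseteq S_l\cup\{i_l\}$. The lemma applies up to the first index $l^*$ with $|S_{l^*}|=K-3$.

Let $l<l^*$. The next cone contains $z_l$ and allows a descent step in coordinate $i_l$, so $i_l\in S_{l+1}$. The projection inequality for convex sets gives

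$$
\|r_l\|^2\ge\|r_{l+1}\|^2+\|r_l-r_{l+1}\|^2.
$$

The vector $r_l-r_{l+1}$ is orthogonal to the columns in $S_{l+1}\setminus\{i_l\}$, and its inner product with $a_{i_l}$ is $a_{i_l}^Tr_l$. Let $D_l$ be the squared distance from $a_{i_l}$ to the span of those columns. By (a) and Lemma 2,

$$
\|r_{l+1}\|^2\le\|r_l\|^2\exp(-\theta^2/D_l). \tag{6}
$$

Since $D_l\le4m$, inequality (6) and the lower bound of Theorem 1 give $l^*\le(4+o(1))K$.

Order the columns of $S_{l^*}$ by the last time they entered. When the $p$-th column last entered, at iteration $l$, its predecessors all belonged to $S_{l+1}\setminus\{i_l\}$. Thus $D_l\le d_p$. Multiplying (6) over all iterations and using (b), we get

$$
\|r_{l^*}\|\le\|b\|\,n^{-\rho-\rho^2/2+o(\rho^2)}.
$$

All iterates after $x^{l^*}$ satisfy $\|Ax-b\|\le\|r_{l^*}\|$. For a point of $F_t$, the entries outside the $K$ largest have $\ell_1$-norm at most $Kt$. Step 3 therefore increases the residual by at most $2Kt$, which is negligible. □

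The sets $S_l$ do not depend on $t$. One can therefore attain the bound without knowing $t_0$, by computing $S_{l^*}$ from $O(K)$ sign-constrained least squares problems with at most $K$ variables each.

## 4. Lower Bounds for All Algorithms

### 4.1 The hardness assumption

Let $q$ be a prime. Let $B\in\mathbb Z_q^{d\times d^2}$ and $s\in\mathbb Z_q^d$ be uniform. Let $e\in\mathbb Z^{d^2}$ have independent $N(0,4d)$ entries rounded to the nearest integer. The *LWE problem* is to distinguish $(B,\,s^TB+e^T \bmod q)$ from a pair in which the second component is uniform and independent of $B$. The advantage of a test is the difference between its two acceptance probabilities.

**Assumption 1** (Exponential hardness) *For every integer $\nu\ge2$ there is $\lambda>0$ such that, for all large $d$ and all primes $q\in[d^\nu,2d^\nu]$, no circuit of size $2^{\lambda d}$ solves the LWE problem with advantage $d^{-2}$.*

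**Assumption 2** (Polynomial hardness) *The same holds with $2^{\lambda d}$ replaced by any fixed polynomial in $d$.*

Regev (2009) gave a polynomial-time quantum reduction to this problem from approximating the shortest vector length of an arbitrary $d$-dimensional lattice within a factor $d^{O(\nu)}$. Assumption 1 thus holds if that worst-case problem needs quantum circuits of size $2^{\Omega(d)}$ for each fixed polynomial factor. All known algorithms for it take exponential time.

Algorithms for $(CS)$ may be randomized, and they access the data through binary expansions. An algorithm with running time $T$ is a circuit of size polynomial in $T$. We describe the reduction with real numbers. Each of them can be sampled, by rejection, to as many bits as the algorithm reads, with statistical error below $2^{-d^2}$. We suppress these errors.

### 4.2 Gaussian matrices with pseudorandom digits

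In this subsection we need only $K\le m/2$. Fix $c\in\Re^K$, $\sigma\in(0,1)$ and $v\ge0$. Call the group $G_j$ *large* if $|c_j|\ge e^{-v}$, and let $k$ be the number of large groups.

The *decoding experiment* for a matrix $A$ draws a uniform transversal $I$ and a standard normal vector $w$, and sets

$$
b=Ax(I,c)+\sigma w.
$$

A decoder sees $(A,b)$ and succeeds if it returns $I$.

Choose $d$ and a prime $q\in[d^\nu,2d^\nu]$, with $\nu$ fixed, and put

$$
\tau=e^{-v}/m,\qquad g=\lceil\ln(1/\sigma)/\ln q\rceil,\qquad M=mg.
$$

We assume that $d\to\infty$ and $M=O(d)$. For $P\in\mathbb Z_q^{M\times d^2}$, we generate a random matrix $A(P)$ column by column.

- A column outside the large groups is standard normal.
- For a column in a large group $G_j$, draw a fresh uniform $y\in\{0,1\}^{d^2}$. Cut $Py\bmod q$ into $m$ strings of $g$ digits from $\{0,\dots,q-1\}$. The $i$-th entry $a$ of the column is standard normal conditioned on two events: $|a|\le m$, and the first $g$ base-$q$ digits of the fractional part of $c_ja/\tau$ form the $i$-th string.

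**Lemma 3** (i) *For all but a vanishing fraction of matrices $P$, the total variation distance from $A(P)$ to a standard normal matrix is at most*

$$
\varepsilon_0=n2^{-d^2/4}+mne^{-m^2/3}.
$$

(ii) *Suppose that $P=UB+E\bmod q$, where $U$ has $d$ columns and $E$ has integer entries bounded by $d$ in absolute value. Then every decoder, regardless of its running time, succeeds for $A(P)$ with probability at most*

$$
p_0=N^{-k}\big(3m^4e^{h(c)+v}\big)^m\,q^d\,(3K^2d^3)^M. \tag{7}
$$

**Proof.** (i) Since $q$ is prime, the maps $y\mapsto Py$ form a universal hash family. By the leftover hash lemma (Håstad et al. (1999)), the distance of $Py$ from uniform, averaged over $P$, is at most $(q^M2^{-d^2})^{1/2}$. We have $M\ln q=o(d^2)$. By Markov's inequality, the distance is at most $2^{-d^2/4}$ for all but a vanishing fraction of $P$. This accounts for the first term of $\varepsilon_0$.

Now suppose that the digit strings are exactly uniform. For standard normal $a$, the variable $c_ja/\tau$ has standard deviation at least $m$. By Poisson summation, the density of its fractional part is within $3e^{-2\pi^2m^2}$ of one. Also $\Pr\{|a|>m\}\le2e^{-m^2/2}$. Each generated entry is therefore within $e^{-m^2/3}$ of standard normal, and the entries are independent.

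(ii) Fix a realization $A$ of $A(P)$. We cover the points $Ax(I,c)$ by a small number of cubes.

Every entry $a$ of a column in a large group $G_j$ satisfies

$$
c_ja=\tau\Big(z+\sum_{l=1}^g\gamma_lq^{-l}+\epsilon\Big),\qquad z\in\mathbb Z,\quad|z|\le m^2e^{h(c)+v}+1,\quad0\le\epsilon<\sigma,
$$

where the $\gamma_l$ are its prescribed digits. Add these identities over the $k$ columns of $I$ that lie in large groups. The integer parts sum to one of at most $(3m^3e^{h(c)+v})^m$ vectors. The remainders contribute a vector in $[0,K\sigma]^m$.

The digits, added as integers without carrying, give a vector $Y\in\mathbb Z^M$ with entries in $[0,Kq)$. If $\bar y$ is the sum of the corresponding vectors $y$, then

$$
Y\equiv U(B\bar y)+E\bar y\pmod q,\qquad\|E\bar y\|_\infty\le Kd^3.
$$

There are at most $q^d$ values of $B\bar y \bmod q$ and at most $(2Kd^3+1)^M$ values of $E\bar y$. Each residue vector has at most $K^M$ lifts. So $Y$ takes at most $q^d(3K^2d^3)^M$ values.

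The other columns of $I$ can be chosen in $N^{K-k}$ ways. Hence all points $Ax(I,c)$ lie in at most

$$
J=N^{K-k}\big(3m^3e^{h(c)+v}\big)^mq^d(3K^2d^3)^M
$$

translates of $[0,K\sigma]^m$. The success probability of any decoder is at most

$$
N^{-K}\int\max_If_\sigma(b-Ax(I,c))\,db\le N^{-K}J\int\max_{\zeta\in[0,K\sigma]^m}f_\sigma(b-\zeta)\,db=N^{-K}J\Big(1+\frac K{\sqrt{2\pi}}\Big)^m.
$$

The right side is at most $p_0$. □

**Lemma 4** *Suppose that a decoder of size $T$ succeeds with probability at least $p$ when $A$ is standard normal, and that $(\varepsilon_0+p_0)/p\to0$. Then, for large $m$, a circuit of size polynomial in $T$, $n$, $d$ and $1/p$ solves the LWE problem with advantage $d^{-2}$.*

**Proof.** Given $P$, run the decoding experiment $\lceil10/p\rceil$ times, with a fresh matrix $A(P)$ each time. Accept if the decoder succeeds at least once.

If $P$ is uniform, Lemma 3(i) shows that the test accepts with probability at least $1-e^{-5}-o(1)$. Suppose instead that the rows of $P$ are $M$ independent vectors $s^TB+e^T$ with a common $B$. Then $P=UB+E$, and whp the entries of $E$ are bounded by $d$. By Lemma 3(ii), the test accepts with probability $o(1)$.

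Replace the rows by uniform rows one at a time. Some replacement changes the acceptance probability by at least $1/(2M)\ge d^{-2}$. Put the LWE challenge in that row and generate the other rows from $B$. Fixing the best random bits gives the circuit. □

### 4.3 The sharp threshold

**Theorem 3** *Assume (1) and Assumption 1. For every $\eta\in(0,1/2)$ there is $\lambda'>0$ such that any algorithm with running time at most $n^{\lambda'K/\ln m}$ finds a feasible point of $(CS)$ with*

$$
\operatorname{res}(x)\le n^{-\rho-(1/2+\eta)\rho^2}
$$

*with probability $o(1)$.*

**Proof.** Suppose that such an algorithm succeeds with probability at least a positive constant for infinitely many $m$. We restrict attention to these $m$. Put

$$
W=\big(\rho+(\tfrac12+\eta)\rho^2\big)L,\qquad\sigma=e^{-W}.
$$

Note that $KL\le mW=(1+O(\rho))KL$ and $m\ln m=o(KW)$.

*Fixing the coefficients.* Pad the support of the output to $K$ indices, list them in increasing order, and round the coefficients as in Lemma 1. The right side of (4) equals $(\frac12-\eta+o(1))KW$. So, with probability bounded away from zero, the rounded vector has residual at most $3\sigma$ and its coefficient vector $c$ satisfies

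$$
h(c)\le\rho W,\qquad\sum_ju(c_j)\le\big(\tfrac12-\eta+o(1)\big)KW. \tag{8}
$$

At most $(3Ke^{2W})^K=e^{O(KW)}$ rounded vectors $c$ satisfy (8). Hence one of them, which we now fix, occurs together with residual at most $3\sigma$ with probability $e^{-O(KW)}$.

*Building a decoder.* Define $\mathcal D$ as follows. It permutes the columns of $A$ uniformly at random, runs the algorithm, and maps the ordered list of $K$ indices back to the original labels. It returns this list if it is a transversal, and a fixed transversal otherwise.

When $(A,b)$ is standard normal, the permuted instance is independent of the permutation. Given that instance and the algorithm's random bits, the list is therefore a uniform tuple of distinct indices. It is a transversal with probability at least $(2K)^{-K}$. Writing $\hat x=x(\mathcal D(A,b),c)$, we obtain

$$
\Pr\{\|A\hat x-b\|\le3\sigma\sqrt m\}\ge e^{-O(KW)}\qquad\text{for standard normal }(A,b). \tag{9}
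$$

In the decoding experiment with standard normal $A$, the success probability of $\mathcal D$ is

$$
N^{-K}\,\mathbb E\int f_\sigma(b-A\hat x)\,db.
$$

On the event in (9), we have $f_\sigma(b-A\hat x)\ge\sigma^{-m}e^{-9m/2}f_1(b)$. Since $\sigma^{-m}\ge N^K$, the decoder succeeds with probability at least

$$
p=e^{-O(KW)}=e^{-O(\rho KL)}. \tag{10}
$$

*Choosing the scale.* For $0\le v<W$, let $k(v)$ count the indices $j$ with $|c_j|\ge e^{-v}$, or equivalently with $u(c_j)\le v$. By (8),

$$
\int_0^W\Big(\frac{k(v)}K-\frac vW\Big)dv=\frac W2-\frac1K\sum_ju(c_j)\ge(\eta-o(1))W.
$$

Choose $v$ at which the integrand is at least $\eta-o(1)$, and put $k=k(v)$. Since $\ln N=(1-o(1))L$ and $mW=(1+o(1))KL$,

$$
k\ln N-mv\ge(\eta-o(1))KL. \tag{11}
$$

*Choosing the LWE parameters.* Put

$$
\nu=\lceil12/\eta\rceil,\qquad d=\Big\lfloor\frac{KL}{\nu^2\ln(KL)}\Big\rfloor,
$$

and take a prime $q\in[d^\nu,2d^\nu]$. Then $\ln q\sim\nu\ln(KL)=\Theta(\ln m)$. Since $W/\ln q\to\infty$, we have $M\sim mW/\ln q\sim\nu d$. Consequently,

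$$
d\ln q\sim\frac{KL}\nu,\qquad M\ln(3K^2d^3)\le(5+o(1))\frac{KL}\nu.
$$

Also $mh(c)\le KW=o(KL)$ by (8). Substituting these bounds and (11) into (7) gives

$$
p_0\le\exp\big(-(\eta-6/\nu-o(1))KL\big)\le\exp\big(-(\eta/2-o(1))KL\big).
$$

Comparison with (10) shows that $p_0/p\to0$.

Finally, $d=\Theta(KL/\ln m)$ and $\rho\ln m\to0$. Thus $1/p=e^{o(d)}$ and $n=e^{o(d)}$. Together with $\rho KL=o(m^2)$, this gives $\varepsilon_0/p\to0$. Lemma 4, with $c$ and $v$ built into the circuit, solves the LWE problem with size $\exp(O(\lambda'd)+o(d))$. The implied constant depends only on $\eta$. For small enough $\lambda'$, this contradicts Assumption 1. □

Theorems 1–3 together give the approximation threshold.

**Corollary 1** *Assume (1). Whp, Algorithm 1 with small enough $t$ approximates the optimal residual of $(CS)$ within a factor $n^{(1/2+o(1))\rho^2}$. Under Assumption 1, for every fixed $\eta>0$, an algorithm with running time $n^{o(K/\ln m)}$ attains the factor $n^{(1/2-\eta)\rho^2}$ with probability $o(1)$.*

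### 4.4 Planted instances of polynomial size

When $b$ is generated from a sparse vector, the coefficients need not be guessed. Lemma 4 then applies with polynomial $n$ and under the weaker assumption.

**Theorem 4** *Fix $0<\rho<1/2$ and $\alpha>1+10/\rho$, and put $K=\lfloor\rho m\rfloor$ and $n=\lfloor m^\alpha\rfloor$. Let $A$ and $w$ be standard normal, let $\bar x\in\{0,1\}^n$ have $K$ ones in uniformly random positions, and let $b=A\bar x+m^{-\beta}w$. There is $\beta_0=\beta_0(\rho,\alpha)$ such that the following hold for every fixed integer $\beta>\beta_0$.*

(i) *Whp, $\operatorname{res}(\bar x)\le2m^{-\beta}$, and every $x$ with $\operatorname{card}(x)\le K$ and $\operatorname{res}(x)\le m^{-\beta_0}$ has the same support as $\bar x$.*

(ii) *Under Assumption 2, every polynomial-time algorithm finds such an $x$ with probability $o(1)$.*

**Proof.** (i) Let $\varepsilon=m^{1-\beta_0}$. Whp all columns have norm at most $2\sqrt m$, so every submatrix with $2K$ columns has norm at most $2m$. Suppose that a unit vector $z$ with at most $2K$ nonzero entries has $\|Az\|<\varepsilon\sqrt m$. Then a point $z'$ in an $\varepsilon$-net of such vectors has $\|Az'\|\le3m\varepsilon$. By (3), this has probability at most

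$$
n^{2K}(3/\varepsilon)^{2K}(5\sqrt m\,\varepsilon)^m,
$$

which tends to zero for large $\beta_0$, because $\rho<1/2$. Whp $\|w\|\le2\sqrt m$ as well. Any $x$ as in (i) then has $\|x-\bar x\|\le3/m$, so its support is that of $\bar x$.

(ii) Take $c=(1,\dots,1)$, $v=0$ and $\sigma=m^{-\beta}$. After a random permutation of the columns, the decoding experiment is exactly the model of the theorem. By (i), an algorithm with constant success probability gives a decoder with constant success probability.

Choose $\nu=\beta+1$ and $d=\lfloor m/\nu\rfloor$. For large $m$ we have $g=1$, $M=m$, $q^d\le m^m$ and $3K^2d^3\le m^5$. By (7),

$$
p_0\le N^{-K}(3m^{10})^m=m^{(10-\rho(\alpha-1)+o(1))m}\to0.
$$

Also $\varepsilon_0\to0$. Lemma 4 now contradicts Assumption 2. □

Since $\beta$ is arbitrary, every fixed power of $m$ is a hard approximation factor for some noise level in this model.

## 5. Concluding Remarks

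In the range (1), and assuming exponential hardness of LWE, the basic SCA method attains the best exponent of the approximation ratio among all algorithms that run in time $n^{o(K/\ln m)}$. The constant $1/2$ has a simple source. Greedy selection produces coefficients whose depths are spread evenly over $[0,W]$, with mean $W/2$. Any better solution has a smaller mean depth. At some scale it must then contain more large coefficients than the leading digits of $b$ can identify.

The results have limits. The gap they resolve is in the second-order term of the residual exponent, although it is a superpolynomial factor in $m$. Theorem 2 concerns the basic method started at the origin, whereas the experiments of Zheng et al. (2012) use a refined variant with an $\ell_1$ starting point. Those experiments also have $n/m$ equal to 2 or 4, which none of our theorems covers.

In the reduction, the condition $\rho\ln m\to0$ makes the cost $e^{O(\rho KL)}$ of guessing the coefficients small compared with the security $e^{\Omega(KL/\ln m)}$ of the LWE instance. A sharp threshold for all algorithms at constant $\rho$ would need a way around this cost, and we leave it open.
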